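\documentclass[a4paper, 10pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}

\def\1{\mathbf{1}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}

\title{\LARGE \bf A short proof that de Bruijn averaging is fastest\\ for $\nu^k$ agents of in-degree $\nu$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $N=\nu^k$ agents, each reading at most $\nu\geq2$ states per step, compute the average of their initial positions. Delvenne, Carli and Zampieri showed that averaging along a de Bruijn graph takes $k$ steps, and that no strategy takes fewer. We prove this without matrix powers, digit expansions or paths: each step divides the period of the sequence of positions by $\nu$ and keeps its mean. We also rederive their results on block Kronecker strategies, with corrected LQR estimates for normal base matrices.
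\end{abstract}

\section{Introduction}

Vehicles in a formation and sensors in a network often have to agree on a value while each hears from only a few of the others. Repeated local averaging is the standard way to do so \cite{JLM,OM}, and its speed depends on who listens to whom. Networks of bounded degree with an Abelian symmetry are slow \cite{CFSZ}, while suitable time-varying networks reach the exact average in finitely many steps \cite{NJYU,Takezawa}.

Delvenne, Carli and Zampieri \cite{DCZ,DCZj} asked for the fastest strategy when each agent reads at most $\nu$ states per step. Their main theorem settles the case of $N=\nu^k$ agents: uniform averaging along the de Bruijn graph \cite{dB} reaches the average in $k$ steps, and no strategy, even a nonlinear or time-varying one, does so sooner. They prove convergence by developing a calculus of block Kronecker products. Nguyen, Jiang, Ying and Uribe \cite{NJYU} relate the same matrix to hyper-cuboids through the perfect shuffle. The shortest earlier arguments we know are classical. One counts walks between words in the de Bruijn graph (see \cite{TVD} for the resulting matrix equation). The other is Good's expression of a Kronecker power as an ordinary power of a sparse matrix \cite{Good,Davio}.

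All these arguments compute a product of $k$ matrices. In this paper we follow two numbers instead, a period and the mean of the sequence of positions. One step divides the first by $\nu$ and preserves the second, and this is the whole proof of convergence. For the lower bound we keep the counting argument sketched in \cite{DCZ}, which is rigorous once strategies are defined.

Treating agreement and conservation of the mean separately also answers a question of \cite{DCZ}. If weights of both signs are allowed and only the in-degree is bounded, linear time-invariant deadbeat strategies exist for every $N$ exactly when $\nu\geq3$. The strategy we give for this purpose takes $N-1$ steps.

Sections II and III fix the notation and the problem. Section IV proves the main theorem, compares the proof with earlier ones, and treats arbitrary $N$. The next two sections are not needed for the main theorem, and recover the other results of \cite{DCZ} from one classical identity. Section V gives the convergence rate of block Kronecker strategies, and Section VI their quadratic cost when the base matrix is normal. Section VII concludes.

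\section{Preliminaries on periodic sequences}

A real sequence $(x_i)_{i\in\Z}$ \emph{has period} $p\geq1$ if $x_{i+p}=x_i$ for all $i$. We do not require $p$ to be minimal. Its \emph{mean} is $(x_0+\cdots+x_{p-1})/p$, which is the same for every period $p$. We identify a vector $(x_0,\ldots,x_{N-1})$ with its extension of period $N$.

We write $\1$ for a vector of ones, and $E=\1\1^T/N$ for the averaging matrix of size $N$.

\section{Problem formulation}

Agents $0,\ldots,N-1$ have real positions $x_i(t)$ at times $t=0,1,\ldots$, and $x^+$ denotes the successor of $x$. Positions in $\R^d$ are handled one coordinate at a time. Throughout, $N\geq2$ and $\nu\geq2$.

The \emph{state} of an agent consists of its position and any memory it keeps. Initially it depends only on that agent's position. In a \emph{strategy of degree $\nu$}, each new state is a function of the current states of at most $\nu$ agents. An agent counts itself among these if it uses its own state. The function is arbitrary, and both it and the list of agents read may vary with the agent and with time. The strategy \emph{reaches the average at time $m$} if, for every $x(0)$, all the $x_i(m)$ equal the mean of $x(0)$.

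A linear time-invariant strategy has the form $x^+=Px$. The requirements placed on it in \cite{DCZ} are:
\begin{itemize}
\item[(A)] $P\1=\1$ and $\1^TP=\1^T$;
\item[(B)] $1$ is an algebraically simple eigenvalue;
\item[(C)] the remaining eigenvalues have modulus less than $1$;
\item[(D)] no row has more than $\nu$ non-zero entries.
\end{itemize}
The largest of the moduli in (C) is the \emph{essential spectral radius} $\rho(P)$. We call $P$ \emph{deadbeat} if $P^t=E$ for all large $t$. In that case $PE=EP=E$, which is (A). Since $E$ has eigenvalues $1,0,\ldots,0$, conditions (B) and (C) hold as well, with $\rho(P)=0$.

\section{The fastest strategy}

\subsection{De Bruijn's strategy and its optimality}

The \emph{de Bruijn strategy} is the strategy of degree $\nu$ given by
\begin{equation}\label{eq:rule}
x_i^+=\frac{x_{\nu i}+x_{\nu i+1}+\cdots+x_{\nu i+\nu-1}}{\nu}.
\end{equation}
Indices are read modulo $N$, so the formula holds for all $i\in\Z$. The following is the main theorem of \cite{DCZ}.

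\begin{proposition}\label{prop:main}
If $N=\nu^k$, the de Bruijn strategy reaches the average at time $k$ and stays there. For any $N$, a strategy of degree $\nu$ that reaches the average at time $m$ has $\nu^m\geq N$.
\end{proposition}

\begin{proof}
Suppose $x$ has period $\nu p$. Adding $p$ to $i$ adds $\nu p$ to each index on the right of (\ref{eq:rule}), so $x^+$ has period $p$. The terms $x_0^+,\ldots,x_{p-1}^+$ are the means of the $p$ consecutive blocks of length $\nu$ in $x_0,\ldots,x_{\nu p-1}$, so $x^+$ has the same mean as $x$. Starting from period $\nu^k$, after $k$ steps we have period $1$, that is, a constant sequence, with the initial mean. Constant sequences are fixed by (\ref{eq:rule}).

In any strategy of degree $\nu$, a state at time $t$ is a function of at most $\nu^t$ initial positions, by induction on $t$. The mean depends on all $N$ of them, so $\nu^m\geq N$.
\end{proof}

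Thus for $N=\nu^k$ the matrix of (\ref{eq:rule}) satisfies (A)--(D), has essential spectral radius zero, and has the least possible convergence time.

\begin{example}
For $\nu=2$ and $N=8$, the periods are $8,4,2,1$:
$$
\begin{array}{c|cccccccc}
x(0)&1&3&0&8&5&7&2&6\\
x(1)&2&4&6&4&2&4&6&4\\
x(2)&3&5&3&5&3&5&3&5\\
x(3)&4&4&4&4&4&4&4&4
\end{array}
$$
\end{example}

\subsection{Comparison with earlier proofs}

The convergence proof in \cite{DCZ} defines a new matrix product, derives its multiplication rule, and finds all powers of the update matrix by induction (Lemma 4.1, Proposition 4.1 and Corollary 4.1 there). Good's identity shortens this, as Section V shows, but still works with $k$-fold Kronecker products.

The walk argument is the nearest competitor. It relabels the agents by words of $k$ digits, so that arcs become shifts. It then shows that any two words are joined by exactly one walk of length $k$. Finally it expands each entry of the $k$th matrix power as a sum over walks. The proof above makes none of these three steps, and only inspects (\ref{eq:rule}) once. Since the walk argument is already brief, the saving is more in the notions used than in the number of lines.

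The underlying structure of the graph is well known. In terms of words, having period $\nu^j$ means depending only on the last $j$ digits. The shrinking period therefore reflects the construction of de Bruijn graphs as iterated line digraphs \cite{FYA}, and the fact that the de Bruijn automaton forgets its initial state \cite{BCO}. Our contribution is to use the period and the mean directly, so that none of this structure has to be introduced.

The argument for the period does not use linearity, and so it proves more than a matrix identity.

\begin{corollary}
Let $N=\nu^k$, and let all agents apply the same rule
$$x_i(t+1)=f_t\big(x_{\nu i}(t),\ldots,x_{\nu i+\nu-1}(t)\big),$$
where the functions $f_t$ are arbitrary. Then all agents agree at every time $t\geq k$, though not necessarily on the average.
\end{corollary}

\begin{proof}
As before, a period $\nu p$ becomes a period $p$. A constant sequence is sent to a constant sequence.
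\end{proof}

This covers the averaging of values passed through a common deterministic quantizer. Finite-time agreement under quantization was obtained in \cite{DCZj}.

\subsection{Any number of agents}

It is asked in \cite{DCZ} whether, for a given $\nu$, every $N$ admits a linear time-invariant deadbeat strategy. Negative weights are permitted there. We again check agreement and conservation separately.

\begin{proposition}
Real deadbeat matrices satisfying (D) exist for every $N$ if and only if $\nu\geq3$.
\end{proposition}

\begin{proof}
Put $\delta=(x_1-x_0)/N$ and, with $x_N=x_0$, let
$$x_0^+=x_0+\delta,\qquad x_i^+=x_{i+1}+\delta\quad(1\leq i<N).$$
Each agent reads at most three positions. The sum of the positions changes by $x_0-x_1+N\delta=0$. The differences $h_i=x_i-x_0$ satisfy $h_i^+=h_{i+1}$ for $1\leq i<N$, and $h_N=0$. They all vanish from time $N-1$ on, so the strategy is deadbeat.

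Now suppose that $P$ is deadbeat and satisfies (D) with $\nu=2$ and $N=3$. The matrix $P-E$ is non-zero, kills $\1$, and acts nilpotently on the plane $\1^\perp$. Hence it has rank one and trace zero, and $P=E+yz^T$ with $y,z,\1$ non-zero and pairwise orthogonal. Every row of $P$ contains a zero, so each $y_i$ is non-zero and each $-1/(3y_i)$ is an entry of $z$.

If the $y_i$ are distinct, these are all the entries of $z$, and $\sum_i1/y_i=0$. Then
$$\textstyle\sum_i y_i^2=\big(\sum_i y_i\big)^2-2y_0y_1y_2\sum_i1/y_i=0,$$
which is impossible. Otherwise, after reordering, $y$ is a multiple of $(1,1,-2)$ and $z$ is a multiple of $(1,-1,0)$. The non-zero entries of $z$ then have equal moduli, while the numbers $-1/(3y_i)$ do not. This is again impossible.
\end{proof}

\section{Block Kronecker strategies}

Let $n\geq2$, $k\geq1$ and $N=n^k$. For a real $n\times n$ matrix $A$ with rows $a_0,\ldots,a_{n-1}$, the \emph{block Kronecker strategy} of \cite{DCZ} is
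$$
M=\begin{bmatrix}I_{n^{k-1}}\otimes a_0\\ \vdots\\ I_{n^{k-1}}\otimes a_{n-1}\end{bmatrix},
$$
where $B\otimes C=[B_{ij}C]_{i,j}$. For $n=\nu$ and $A=\1\1^T/n$, this is the matrix of (\ref{eq:rule}).

If $v\in\C^{n^{k-1}}$ and $w\in\C^n$, the $j$th block of $M(v\otimes w)$ is $(a_jw)v$. In other words,
\begin{equation}\label{eq:rot}
M(v\otimes w)=Aw\otimes v.
\end{equation}
This is the classical shuffle identity behind Good's algorithm \cite{Good,Davio}. It can replace the block Kronecker calculus entirely.

\begin{proposition}
We have $M^k=A\otimes\cdots\otimes A$, with $k$ factors. If $A$ satisfies (A)--(C), so does $M$, and $\rho(M)=\rho(A)^{1/k}$. If $A$ satisfies (D), so does $M$.
\end{proposition}

\begin{proof}
For $0\leq s\leq k$, applying (\ref{eq:rot}) $s$ times gives
\begin{multline*}
M^s(v_1\otimes\cdots\otimes v_k)\\
=Av_{k-s+1}\otimes\cdots\otimes Av_k\otimes v_1\otimes\cdots\otimes v_{k-s}
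\end{multline*}
for all $v_1,\ldots,v_k\in\C^n$. Such products span $\C^N$, so the case $s=k$ is the first claim.

Each row or column of $M$ is a row or column of $A$ padded with zeros, which gives (A) and (D). Putting $A$ in triangular form shows that the eigenvalues of $M^k$, with multiplicity, are the $n^k$ products of $k$ eigenvalues of $A$. Under (A)--(C), exactly one of these is $1$, and the largest modulus among the others is $\rho(A)$. As $M\1=\1$, the remaining claims follow.
\end{proof}

For fixed $A$ with $0<\rho(A)<1$, the gap $1-\rho(M)$ is therefore of order $1/\log N$. By contrast, let $P_{gh}=\pi(g-h)$ be a stochastic matrix on an Abelian group of order $N$, where the support of $\pi$ has $\nu$ elements and contains $0$. Then $1-\rho(P)\leq CN^{-2/(\nu-1)}$, with $C$ independent of $N$ \cite{CFSZ}. This is the comparison with Cayley strategies made in \cite{DCZ}.

\section{LQR cost}

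Let $x(0)$ have mean zero and identity covariance, and let $\gamma\geq0$. The cost considered in \cite{DCZ} is $J=J_1+\gamma J_2$, where
\begin{align*}
J_1&=\mathbb{E}\sum_{t\geq0}\|x(t)-Ex(0)\|^2,\\
J_2&=\mathbb{E}\sum_{t\geq0}\|x(t+1)-x(t)\|^2.
\end{align*}
As in \cite{DCZ}, we assume throughout this section that $A$ is normal and satisfies (A)--(C). Choose an orthonormal eigenbasis $w_0=\1/\sqrt n,w_1,\ldots,w_{n-1}$ of $\C^n$, with eigenvalues $\lambda_0=1,\lambda_1,\ldots,\lambda_{n-1}$. Put $\rho=\rho(A)$ and
$$\textstyle\tau={\rm Tr}\,A^TA=\sum_a|\lambda_a|^2,$$
so that $1\leq\tau<n$.

The vectors $e_c=w_{c_1}\otimes\cdots\otimes w_{c_k}$, indexed by words $c=c_1\ldots c_k$, form an orthonormal basis of $\C^N$. Product bases of this kind are used for the unweighted de Bruijn graph in \cite{PMPB}. By (\ref{eq:rot}),
\begin{equation}\label{eq:word}
Me_{c_1\ldots c_k}=\lambda_{c_k}e_{c_kc_1\ldots c_{k-1}}.
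\end{equation}
For any real matrix $B$ we have $\mathbb{E}\|Bx(0)\|^2={\rm Tr}\,B^TB=\sum_c\|Be_c\|^2$. Both $M$ and $E$ fix $e_{0\ldots0}$, and $E$ kills the other $e_c$. Hence
\begin{align*}
J_1&=\sum_{t\geq0}d_t,\quad\text{where } d_t=\sum_{c\neq0\ldots0}\|M^te_c\|^2,\\
J_2&=\sum_{t\geq0}\ \sum_{c\neq0\ldots0}\|M^{t+1}e_c-M^te_c\|^2.
\end{align*}

\begin{lemma}\label{lem:J1}
With $J_L=N\frac{1-(\tau/n)^k}{1-\tau/n}-k$, we have
$$\tau^k-1\leq J_1-J_L\leq\frac{k(\tau^k-1)}{1-\rho^2}.$$
\end{lemma}

\begin{proof}
For $t\leq k$, equation (\ref{eq:word}) shows that $\|M^te_c\|^2$ is the product of $|\lambda_a|^2$ over the last $t$ letters $a$ of $c$. So $d_t=n^{k-t}\tau^t-1$ for $t\leq k$, and $d_0+\cdots+d_{k-1}=J_L$. Also $d_{t+1}\leq d_t$ for all $t$. Moreover $d_{t+k}\leq\rho^2d_t$, because $k$ steps use every letter once and some letter is non-zero. Therefore $d_k\leq\sum_{t\geq k}d_t\leq kd_k/(1-\rho^2)$.
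\end{proof}

\begin{lemma}\label{lem:J2}
We have
$$J_2=2J_1-(N-1)-2\sum_{a=1}^{n-1}\frac{{\rm Re}\,\lambda_a}{1-|\lambda_a|^2}.$$
\end{lemma}

\begin{proof}
Expand the squares in $J_2$. The squared norms add up to $2J_1-d_0$, and $d_0=N-1$. By (\ref{eq:word}), $M^te_c$ and $M^{t+1}e_c$ are orthogonal unless rotation by one place fixes $c$, that is, unless $c=a\ldots a$. For such a word their inner product has real part $|\lambda_a|^{2t}\,{\rm Re}\,\lambda_a$. Now sum over $t\geq0$ and $a\geq1$.
\end{proof}

These statements correct Lemmas 6.1 and 6.2 of the preprint \cite{DCZ}. The first has $\tau-1$ in place of $\tau^k-1$ in its upper bound, which our lower bound rules out when $\tau>1$ and $k$ is large. The second asserts $J_2\leq2J_1-N$, which fails by one for $A=\1\1^T/n$. The conclusion drawn from them survives.

\begin{proposition}
For fixed $\gamma\geq0$ and fixed normal $A$ satisfying (A)--(C),
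$$\lim_{k\to\infty}\frac JN=\frac{1+2\gamma}{1-\tau/n}-\gamma.$$
Among such matrices of size $n$, the limit is least exactly for $A=\1\1^T/n$. For that matrix and every $k\geq1$,
\begin{equation}\label{eq:cost}
J=(1+2\gamma)\Big(\frac{n(N-1)}{n-1}-k\Big)-\gamma(N-1).
\end{equation}
\end{proposition}

\begin{proof}
Since $k\tau^k/n^k\to0$, the two lemmas give the limit. It increases strictly with $\tau$. We have $\tau=1$ exactly when $\lambda_1=\cdots=\lambda_{n-1}=0$, which by normality means $A=\1\1^T/n$. In that case $J_1=J_L$ and $J_2=2J_1-(N-1)$.
\end{proof}

To compare with strategies of unrestricted degree, let $\kappa=(1+\sqrt{1+4\gamma})/2$, the solution of the scalar Riccati equation used in \cite{DCZ}. Minimizing over $u$ shows that all vectors $\Delta,u$ satisfy
$$\|\Delta\|^2+\gamma\|u\|^2+\kappa\|\Delta+u\|^2\geq\kappa\|\Delta\|^2.$$
Take $\Delta=x(t)-Ex(0)$ and $u=x(t+1)-x(t)$, and sum over $t$. Every strategy converging to the average then has
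$$J/(N-1)\geq\kappa=1+\gamma+\mathcal{O}(\gamma^2).$$
On the other hand, (\ref{eq:cost}) gives
$$J/(N-1)\leq1+\gamma+\frac{1+2\gamma}{n-1}.$$
So the de Bruijn strategy is nearly optimal when $\gamma$ is small and $n$ is large.

\section{Conclusions}

For $N=\nu^k$, the de Bruijn strategy reaches the average in the least possible time because each step divides a period by $\nu$ and keeps the mean. The rate of the wider block Kronecker family, and its cost in the normal case, follow from identity (\ref{eq:rot}).

The following questions are not settled here:
\begin{itemize}
\item the least deadbeat time of a linear time-invariant strategy when $N$ is not a power of $\nu$;
\item which $N$ admit a deadbeat matrix when $\nu=2$, or when the weights must be nonnegative;
\item the exact minimum of $J$ under (D) for $\gamma>0$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BCO} C.~Bleak, P.~J. Cameron, and F.~Olukoya. Automorphisms of shift spaces and the Higman--Thompson groups: the one-sided case. arXiv:2004.08478, 2020.

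\bibitem{CFSZ} R.~Carli, F.~Fagnani, A.~Speranzon, and S.~Zampieri. Communication constraints in the average consensus problem. \emph{Automatica}, 44:671--684, 2008.

\bibitem{Davio} M.~Davio. Kronecker products and shuffle algebra. \emph{IEEE Trans. Comput.}, C-30:116--125, 1981.

\bibitem{dB} N.~G. de Bruijn. A combinatorial problem. \emph{Proc. Kon. Ned. Akad. Wetensch.}, 49:758--764, 1946.

\bibitem{DCZ} J.-C. Delvenne, R.~Carli, and S.~Zampieri. Optimal strategies in the average consensus problem. arXiv:0708.3220, 2007.

\bibitem{DCZj} J.-C. Delvenne, R.~Carli, and S.~Zampieri. Optimal strategies in the average consensus problem. \emph{Systems \& Control Letters}, 58:759--765, 2009.

\bibitem{FYA} M.~A. Fiol, J.~L.~A. Yebra, and I.~Alegre. Line digraph iterations and the $(d,k)$ digraph problem. \emph{IEEE Trans. Comput.}, C-33:400--403, 1984.

\bibitem{Good} I.~J. Good. The interaction algorithm and practical Fourier analysis. \emph{J. Roy. Statist. Soc. Ser. B}, 20:361--372, 1958.

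\bibitem{JLM} A.~Jadbabaie, J.~Lin, and A.~S. Morse. Coordination of groups of mobile autonomous agents using nearest neighbor rules. \emph{IEEE Trans. Automat. Control}, 48:988--1001, 2003.

\bibitem{NJYU} E.~D.~H. Nguyen, X.~Jiang, B.~Ying, and C.~A. Uribe. On graphs with finite-time consensus and their use in gradient tracking. arXiv:2311.01317, 2023.

\bibitem{OM} R.~Olfati-Saber and R.~M. Murray. Consensus problems in networks of agents with switching topology and time-delays. \emph{IEEE Trans. Automat. Control}, 49:1520--1533, 2004.

\bibitem{PMPB} A.~Philippakis, N.~Mallinar, P.~Pandit, and M.~Belkin. Eigenvectors of the de Bruijn graph Laplacian: a natural basis for the cut and cycle space. arXiv:2410.07622, 2024.

\bibitem{Takezawa} Y.~Takezawa, R.~Sato, H.~Bao, K.~Niwa, and M.~Yamada. Beyond exponential graph: communication-efficient topologies for decentralized learning via finite-time convergence. arXiv:2305.11420, 2023.

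\bibitem{TVD} M.~Trefois, P.~Van Dooren, and J.-C. Delvenne. Binary factorizations of the matrix of all ones. \emph{Linear Algebra Appl.}, 468:63--79, 2015.

\end{thebibliography}

\end{document}
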